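# On the Convergence of Fixed-Rate Vector Quantizers to the Distortion–Rate Function for Dependent Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Let a stationary source be encoded in blocks of length $k$ by the best quantizer of fixed rate $R$. How fast does its distortion $D_k(R)$ approach the distortion–rate function $D(R)$? For memoryless sources the classical answer is $\ln k/k$. We study this question for all exponentially $\beta$-mixing sources and all bounded single-letter distortion measures.

The classical order survives on average over the rate. Up to any rate at which $D$ has not reached its infimum, the area between the two curves is $O(\ln k/k)$, and this order is optimal. Consequently $D_k(R)-D(R)=O((\ln k)^{2+\epsilon}/k)$ at almost every such rate.

The classical order does not survive at every rate. We construct a source and a distortion measure for which the difference is $k^{-2/3}$, up to logarithmic factors, for infinitely many $k$. This happens at a rate where $D$ has negative slope and bounded curvature, and we show that $2/3$ is the worst possible exponent at such rates.

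At every positive rate the difference is $O(k^{-1/2})$, which answers a question of Zeevi. The upper bounds carry over to quantizers designed from one dependent training sequence.

## 1 Introduction

The source coding theorem guarantees that vector quantizers of large dimension approach the distortion–rate function. It does not say how large the dimension must be. The question matters in empirical design, where a training sequence of length $n$ supports a dimension of only about $R^{-1}\ln n$. The loss due to training is then polynomially small in $n$, and the total loss is governed by $D_k(R)-D(R)$.

For memoryless sources this difference is well understood. Pilc [11] and Zhang, Yang and Wei [21] showed, for finite alphabets and under regularity conditions, that it has order $\ln k/k$. Linder, Lugosi and Zeger [10] obtained $O(\sqrt{\ln k/k})$ for bounded real sources. Yang and Zhang [18] extended the $O(\ln k/k)$ bound to abstract alphabets. Wyner [16] proved $O(\sqrt{\ln k/k})$ for Gaussian sources with a Lipschitz spectral density. Zeevi [20] bounded the training loss for bounded, exponentially $\beta$-mixing sources. He asked whether $D_k(R)-D(R)=O(\sqrt{\ln k/k})$ holds for that class, and at what rate the trained quantizer approaches $D(R)$.

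Other work on sources with memory concerns different quantities. Wyner and Ziv [17] bounded the convergence of the information-theoretic block function. Variable-rate codes come within $O(\ln k/k)$ of that function for any source, as shown by Li and El Gamal [9]; see also [4] and [6]. For the probability of excess distortion, second-order results are available for Gaussian sources [13], [14]. Partial results exist at low distortion for other sources [7], [8]. For fixed rate and average distortion, we know of no answer to Zeevi's question, and of no bound near $1/k$ for general finite Markov chains.

The difficulty is that different source blocks call for different numbers of bits, while a fixed-rate code gives each the same number. For a memoryless source, the resulting loss is found by perturbing a single-letter optimization problem. With memory there is no such problem to perturb, and the optimal test channel is in general unknown.

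In this paper we bound the loss without identifying the test channel. After integration over the rate, the loss becomes a variance, which can be controlled by repeatedly halving the block. This gives the order $\ln k/k$ on average. We then show that averaging is necessary, since exponentially fading memory can produce a polynomially larger loss at an individual rate.

Section 2 fixes the notation, Section 3 states the results, and Section 4 lists what remains open. All proofs are in the Appendix.

## 2 Definitions and Notation

Let $\{Z_i\}_{i\in\mathbb Z}$ be a stationary process with law $P$ and values in a Polish space $\mathcal A$, and write $X=Z_1^k=(Z_1,\dots,Z_k)$. The reproduction alphabet $\hat{\mathcal A}$ is arbitrary. A *distortion measure* is a function $\rho:\mathcal A\times\hat{\mathcal A}\to[0,1]$ that is measurable in its first argument. Any bounded measure takes this form after an affine change. For blocks we put $\rho(x,y)=\sum_i\rho(x_i,y_i)$. Rates are in nats.

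A $k$-dimensional quantizer of rate $R\ge 0$ is a codebook $\mathcal C\subset\hat{\mathcal A}^k$ of at most $e^{kR}$ words, used with the nearest neighbor rule. The *operational distortion–rate function* is

$$D_k(R)=\inf_{\mathcal C}\frac1k\,\mathbb E\min_{y\in\mathcal C}\rho(X,y).$$

Concatenating codebooks gives

$$(k+l)\,D_{k+l}\Big(\frac{kR+lR'}{k+l}\Big)\le kD_k(R)+lD_l(R').\tag{1}$$

Hence $D(R)=\lim_kD_k(R)=\inf_kD_k(R)$ exists. It is convex and nonincreasing, and it is continuous for $R>0$. We study the *redundancy*

$$\mathcal G_k(R)=D_k(R)-D(R)\ge0 .$$

A rate $R>0$ is called *interior* if $D(R)>\inf_{R'}D(R')$.

**Definition 1** *The coefficient $\beta(\ell)$ is the total variation distance between the joint law of $(Z_i)_{i\le0}$ and $(Z_i)_{i\ge\ell}$ and the product of their laws. For $\tilde\beta,b>0$, the class $\mathcal P=\mathcal P(\tilde\beta,b)$ consists of the stationary sources with $\beta(\ell)\le\tilde\beta e^{-b\ell}$ for all $\ell\ge1$.*

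**Remark 1** Every irreducible aperiodic finite Markov chain lies in such a class, as does every hidden Markov source driven by one. The setting of [20] is $\mathcal A=\hat{\mathcal A}=[-B,B]$ with squared error. There, a rate is interior exactly when $D(R)>0$.

We use two known facts about sources in $\mathcal P$.

**(F1)** *Source coding theorem* [1, Chapter 7]. Let $Y$ be jointly distributed with $X$ and take finitely many values in $\hat{\mathcal A}^k$. Then $D(R)\le k^{-1}\mathbb E\rho(X,Y)$ for every $R>k^{-1}I(X;Y)$. By truncation, the same holds for countably valued $Y$.

**(F2)** *Maximal coupling* [5], [12, Theorem 5.1]. On an enlarged probability space there is a copy $(\tilde Z_i)_{i\ge1}$ of $(Z_i)_{i\ge1}$, independent of $(Z_i)_{i\le0}$, such that

$$\mathbb P\{\tilde Z_i\ne Z_i\text{ for some }i\ge\ell\}\le\beta(\ell)\qquad\text{for all }\ell\ge1.$$

In particular, the number $T$ of disagreements satisfies $\mathbb P\{T\ge\ell\}\le\beta(\ell)$.

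## 3 Main Results

The first theorem bounds the area between the operational curve and its limit.

**Theorem 1** *Let $P\in\mathcal P$, and let $\bar R$ be an interior rate. Choose $R'>\bar R$ and $\eta>0$ with $D(R')\le D(\bar R)-\eta$. Then for all $k\ge2$,*

$$\int_0^{\bar R}\big(D_k(R)-D(R)\big)\,dR\le C\,\frac{\ln k}{k},$$

*where $C$ depends only on $\tilde\beta$, $b$, $R'$ and $\eta$.*

No smoothness of $D$ or uniqueness of an optimal test channel is assumed, and the alphabets do not enter the constant.

The idea is as follows. Each source block has its own tradeoff curve between rate and distortion. A variable-rate code averages these curves at a common slope, whereas a fixed-rate code averages them at a common rate. The area under a convex curve is a quadratic functional of its Legendre transform, so the area between the two averages is a variance. When a block is cut in half, the variances of the halves add, up to the cost of the cut. Summing these costs over the dyadic scales gives the logarithm.

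**Corollary 1** *Let $P\in\mathcal P$.*

*(a) For almost every interior rate $R$ we have $\liminf_k k\,\mathcal G_k(R)/\ln k<\infty$, and for every $\epsilon>0$,*

$$\mathcal G_k(R)=O\big((\ln k)^{2+\epsilon}/k\big).$$

*(b) At every interior rate $R$ for which*

$$D(R+h)+D(R-h)-2D(R)=O(h^2)\qquad(h\to0),\tag{2}$$

*we have $\mathcal G_k(R)=O\big((\ln k/k)^{2/3}\big)$.*

The memoryless theory suggests that the exponent in (b) should be $1$. The next theorem shows that $2/3$ is correct.

**Theorem 2** *There are an exponentially $\beta$-mixing source on a compact alphabet, a bounded distortion measure with a countable reproduction alphabet, and an interior rate $R_0$ satisfying (2), such that*

$$\mathcal G_k(R_0)\ge k^{-2/3}(\ln k)^{-4}\qquad\text{for infinitely many }k.$$

Thus "almost every" cannot be replaced by "every" in Corollary 1(a). The theorem also separates fixed-rate from variable-rate coding by a power of $k$. Indeed, Lemma 2 below and [9] give variable-rate redundancy $O(\ln k/k)$ at every positive rate.

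In the example, the source contains short markers spaced about $m$ apart. The distortion measure makes a good reproduction remember each marker for $m$ steps and use a different rate during that time. The number of nats a block calls for then fluctuates by about $\sqrt{mk}$. For $k$ near $m^3$, suppressing this fluctuation costs about $m$ in total distortion.

The third theorem needs no condition on $D$.

**Theorem 3** *There is a constant $C$, depending only on $\tilde\beta$ and $b$, such that for every $P\in\mathcal P$, $k\ge2$ and $0<R\le k$,*

$$\mathcal G_k(R)\le C\Big(\frac1{\sqrt k}+\frac{\ln k}{kR}\Big).$$

This answers the question of [20] affirmatively, with the factor $\sqrt{\ln k}$ removed. The following lower bounds use classical arguments. They show that neither the order in Theorem 1 nor the exponent in Theorem 3 can be improved, even for squared error.

**Proposition 1** *Let the $Z_i$ be i.i.d. on $\{-1,1\}$, with squared error and $\hat{\mathcal A}=[-1,1]$.*

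*(a) If $\mathbb EZ_1=0$, then $\liminf_kk\,\mathcal G_k(R)/\ln k>0$ for every $R\in(0,\ln2)$. By Fatou's lemma, the integral in Theorem 1 then has exact order $\ln k/k$.*

*(b) If $0<|\mathbb EZ_1|<1$ and $R$ is the entropy of $Z_1$, then $\liminf_k\sqrt k\,(\ln k)\,\mathcal G_k(R)>0$.*

Finally we return to empirical design, with squared error on $[-B,B]$. Fix $R>0$ and $\delta\in(0,1)$, and let $k_n=\lfloor(1-\delta)R^{-1}\ln n\rfloor$. Let $Q_n^*$ be a rate $R$ quantizer that minimizes the empirical distortion over the $\lfloor n/k_n\rfloor$ consecutive $k_n$-blocks of $Z_1^n$. Write $\Delta(Q_n^*)$ for its mean squared error on an independent block.

**Corollary 2** *For every $P\in\mathcal P$ and every $R>0$, almost surely*

$$\frac1{k_n}\Delta(Q_n^*)-D(R)=\mathcal G_{k_n}(R)+O(n^{-\delta/3}).$$

*This is $O((\ln n)^{-1/2})$ at every rate. It is $O((\ln\ln n)^{2+\epsilon}/\ln n)$ at almost every rate with $D(R)>0$.*

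The restriction $R<R_{\max}$ of [20] is not needed here.

## 4 Conclusions

Under exponential $\beta$-mixing, the worst-case redundancy of fixed-rate quantization has three exponents, up to logarithmic factors. The exponent is $1$ at almost every interior rate, $2/3$ at interior rates of bounded curvature, and $1/2$ over all positive rates. Each is attained.

Several questions remain. The example in Theorem 2 uses infinite alphabets and a specially built distortion measure. We do not know whether such an interior rate can occur for squared error, or for a finite Markov chain. We also do not know whether (2) holds at every interior rate for every source in $\mathcal P$. If it does, the exponent $1/2$ is confined to non-interior rates. Finally, our argument does not identify the best constant in Theorem 1.

## Appendix: Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. In upper bounds we take $k$ large, since the remaining values are absorbed in the constants. A function on $\mathcal A^k$ is *$K$-Lipschitz* if changing one coordinate changes its value by at most $K$.

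### A.1 Preliminary lemmas

For a finitely supported probability $q$ on $\hat{\mathcal A}^k$ and $\mu\ge0$, put

$$f_q(\mu,x)=-\ln\sum_yq(y)e^{-\mu\rho(x,y)}=\min_W\Big\{\mathrm{KL}(W\|q)+\mu\sum_yW(y)\rho(x,y)\Big\}.\tag{3}$$

The minimum is over probabilities $W$ on the support of $q$. As a function of $\mu$, $f_q$ is concave, vanishes at $0$, and has slope in $[0,k]$. As a function of $x$, it is $\mu$-Lipschitz.

Let $\Lambda(\mu)=\inf_{R>0}\{R+\mu D(R)\}$. This function is concave, vanishes at $0$, and has slope in $[0,1]$. Applying (F1) to the channel that attains the minimum in (3) gives

$$\mathbb Ef_q(\mu,X)\ge k\Lambda(\mu).\tag{4}$$

**Lemma 1** *If $h$ is $K$-Lipschitz, then $\operatorname{Var}h(X)\le CK^2k$, where $C$ depends only on $\tilde\beta$ and $b$.*

*Proof.* Let $\mathcal F_i=\sigma(Z_1^i)$, fix $a\in\mathcal A$, and apply (F2) at time $i$. The variable $\mathbb E[h(Z_1^{i-1},a,\tilde Z_{i+1}^k)\mid\mathcal F_i]$ is $\mathcal F_{i-1}$-measurable. It is within $K\,\mathbb E[1+T\mid\mathcal F_i]$ of $\mathbb E[h(X)\mid\mathcal F_i]$. Hence the $i$th martingale difference of $h(X)$ has second moment at most $K^2\mathbb E(1+T)^2$. Sum over $i$. ∎

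The next lemma is a coupling version of the bound in [17]. Put $\gamma=1+\sum_\ell\beta(\ell)$.

**Lemma 2** *For every $k$ and $R>0$ there is a finitely valued $Y$ with $I(X;Y)\le kR$ and $\mathbb E\rho(X,Y)\le kD(R)+\gamma$. Its law $q$ satisfies*

$$\mathbb Ef_q(\mu,X)\le kR+\mu\big(kD(R)+\gamma\big)\qquad\text{for all }\mu\ge0.\tag{5}$$

*Proof.* For large $n$ there is a codebook of length $nk$ and rate $R$ whose total distortion is at most $nkD(R)+n$. The distortion to the nearest codeword is $1$-Lipschitz. Applying (F2) successively at the $n-1$ block boundaries, we may replace the source by independent copies $X_1,\dots,X_n$ of $X$, at a cost of at most $n(\gamma-1)$.

Let $(Y_1,\dots,Y_n)$ be the nearest codeword. Independence gives $\sum_jI(X_j;Y_j)\le nkR$. The average of the $n$ channels $X_j\to Y_j$ has the required properties, because mutual information is convex in the channel. Now (5) follows from (3). ∎

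### A.2 From a codeword distribution to a fixed-rate code

For $r\ge0$ define

$$d_q(r,x)=\sup_{\mu>0}\frac{f_q(\mu,x)-r}{\mu}\in[0,k].$$

This is a convexified tradeoff curve for the single block $x$. A random code drawn from $q$ need not attain it. We attain it by splicing codewords, and we analyze the splices through their ranks, as in the one-shot theory of [3].

**Lemma 3** *There is a constant $C_0$, depending only on $\tilde\beta$ and $b$, such that for all $k\ge2$, all $q$ and all $0\le r\le k^2$,*

$$kD_k\Big(\frac{r+C_0\ln k}{k}\Big)\le\mathbb E\,d_q(r,X)+C_0\ln k .$$

*Proof.* Restrict $\hat{\mathcal A}$ to the finitely many letters used by $q$. For $0\le j\le k^4$ let $\mu_j=j/k$. Let $q_j$ minimize $\mathbb Ef_{q'}(\mu_j,X)$ over $q'$, and write $f_j(x)=f_{q_j}(\mu_j,x)$ and $\imath_j(x,y)=f_j(x)-\mu_j\rho(x,y)$. The optimality conditions on the simplex are

$$\mathbb Ee^{\imath_j(X,y)}\le1\ \text{ for all }y,\quad\text{with equality when }q_j(y)>0.\tag{6}$$

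Given $X$, draw $Y^j$ with probabilities $q_j(y)e^{\imath_j(X,y)}$. By (6), $Y^j$ has law $q_j$.

Put $L=42\ln k$, and choose $g=O(\ln k)$ with $\beta(g)\le k^{-2}$. For $-g\le s\le k$ let

$$I=\{i\in[1,k]:i\le s\},\qquad I'=\{i\in[1,k]:i>s+g\}.$$

Write $\rho_I$ for the distortion summed over $I$, and define

$$\kappa_{j,I}(x,y)=-\ln q_j\{y':\rho_I(x,y')\le\rho_I(x,y)\}\ge0 .$$

When arguments are omitted, $\kappa_{j,I}$ and $\imath_j$ are evaluated at $(X,Y^j)$.

*Step 1: ranks add across a gap.* We claim that with probability $1-O(1/k)$,

$$\kappa_{j,I}+\kappa_{j,I'}\le\imath_j+L\qquad\text{for all }j,s.\tag{7}$$

Let $E_s$ be the set on which the joint law of $(X_I,X_{I'})$ has density at most $2$ with respect to the product of its marginals. Its complement has probability at most $2\beta(g)$. So all the $E_s$ occur with probability $1-O(1/k)$.

For each $x$ we have $q_j\{y:\kappa_{j,I}(x,y)\ge a\}\le e^{-a}$. Since $\imath_j\le k^4$, it follows that $\kappa_{j,I}<2k^4$ except with probability $e^{-k^4}$. It also follows that $p_{I,a}(y)=P\{\kappa_{j,I}(X,y)\ge a\}$ has $q_j$-mean at most $e^{-a}$. Thus $p_{I,a}(Y^j)\le e^{L/3-a}$ except with probability $e^{-L/3}$. The same statements hold for $I'$.

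Fix integers $a,a'\in[0,2k^4]$. Consider the event that $E_s$ occurs, the bounds on $p_{I,a}(Y^j)$ and $p_{I',a'}(Y^j)$ hold, and

$$\kappa_{j,I}\ge a,\qquad\kappa_{j,I'}\ge a',\qquad\imath_j\le a+a'+2-L .$$

The pair $(X,Y^j)$ has density $e^{\imath_j}$ with respect to $P\times q_j$. So this event has probability at most

$$e^{a+a'+2-L}\cdot2e^{L/3-a}e^{L/3-a'}=2e^2k^{-14}.$$

There are $O(k^{13})$ choices of $(j,s,a,a')$. Taking $a$ and $a'$ to be the integer parts of $\kappa_{j,I}$ and $\kappa_{j,I'}$ proves (7).

*Step 2: splices are nearly optimal.* Let $q_{i,i',s}$ be the law of a word whose $I$-part comes from $q_i$, whose $I'$-part comes independently from $q_{i'}$, and whose other letters are fixed. By (6), $\mathbb Ee^{f_j(X)-f_{q'}(\mu_j,X)}\le1$ for every $q'$. Hence with probability $1-O(1/k)$,

$$f_j(X)\le f_{q'}(\mu_j,X)+L\qquad\text{for all }j,s\text{ and }q'\in\{q,\ q_{j,j+1,s}\}.\tag{8}$$

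Assume (7) and (8), and write $d=d_q(r,X)$. For $j<k^4$ and each $s$, put

$$t=\rho_I(X,Y^{j+1})+\rho_{I'}(X,Y^j),\qquad\kappa=\kappa_{j+1,I}+\kappa_{j,I'}.$$

Define $t'$ and $\kappa'$ by exchanging $j$ and $j+1$. Adding (7) for $j$ and $j+1$ gives

$$\kappa+\kappa'\le f_j+f_{j+1}-\mu_j(t+t')+2L .$$

The law $q_{j,j+1,s}$ gives mass at least $e^{-\kappa'}$ to $\{y:\rho(X,y)\le t'+g\}$. So (8) yields $f_j\le\kappa'+\mu_j(t'+g)+L$. With $q'=q$, it also yields $f_{j+1}\le r+\mu_{j+1}d+L\le r+\mu_jd+1+L$. Combining the three inequalities,

$$0\le\kappa\le r+1+4L-\mu_j(t-d-g).\tag{9}$$

*Step 3: one splice has the right distortion.* Order the pairs $(j,s)$ lexicographically. As $s$ runs from $-g$ to $k$, the value $t$ moves from $\rho(X,Y^j)$ to $\rho(X,Y^{j+1})$. It changes by at most $1$ between consecutive pairs.

At the last pair $\mu_j>r+1+4L$, so (9) forces $t\le d+g+1$. Consider the first pair at which $t\le d+g+1$. Either it is the initial pair, where $\mu_j=0$, or it has $t>d+g$. In both cases (9) gives $\kappa\le r+1+4L$.

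Let $\bar q$ be the uniform mixture of the $O(k^5)$ laws $q_{j+1,j,s}$. We have shown that with probability $1-O(1/k)$,

$$\bar q\{y:\rho(X,y)\le d_q(r,X)+2g+1\}\ge e^{-r-C\ln k}.$$

A codebook of $\lceil ke^{r+C\ln k}\rceil$ independent words from $\bar q$ misses such a set with probability at most $e^{-k}$. The exceptional events add $O(1)$ to the expected total distortion. ∎

### A.3 Proofs of Theorem 1 and Corollary 1

Put $\lambda=2R'/\eta$. For Lipschitz functions on $[0,\lambda]$, write

$$\langle u,v\rangle=\int_0^\lambda u'(\mu)v'(\mu)\,d\mu,\qquad\|u\|^2=\langle u,u\rangle.$$

If $v$ is concave with slope in $[0,K]$, then

$$\langle u,v\rangle\le K\max_\mu\{u(\mu)-u(0)\}.\tag{10}$$

Indeed, $\langle u,v\rangle=\int_0^K\int_{\{v'>t\}}u'\,d\mu\,dt$, and each set $\{v'>t\}$ is an initial interval.

*Step 1: a sparse set of rates.* Fix a block length $\ell$, and put $e_R(\mu)=\ell\,(R+\mu D(R)-\Lambda(\mu))\ge0$. We choose finitely many rates $R_i$ such that, for every $\mu\in[0,\lambda]$,

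$$\min_ie_{R_i}(\mu)<2,\qquad\sum_ie^{-e_{R_i}(\mu)}\le7.\tag{11}$$

The selection is in the spirit of Clunie and Kövari [2].

Consider the rates $R$ for which $e_R(\nu_R)<1$ at some point $\nu_R\in[0,\lambda]$. For these rates, the sets $\{e_R<2\}$ are relatively open intervals that cover $[0,\lambda]$. Take a minimal finite subcover and order it from left to right. The $i$th and $(i+2)$nd intervals are then disjoint.

The affine function $e_{R_i}-e_{R_{i+2}}$ is therefore at most $-1$ at $\nu_{R_i}$ and at least $1$ at $\nu_{R_{i+2}}$. These bounds persist to the left of the first point and to the right of the second. So, within each parity class of indices, the terms in (11) decrease by a factor of at least $e$ per step as $\nu_{R_i}$ moves away from $\mu$ on either side. Their sum is at most $4/(1-e^{-1})<7$.

*Step 2: a recursive mixture.* Let $q_i$ be given by Lemma 2 for length $\ell$ and rate $R_i$. Define

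$$\Phi_\ell^*(\mu,x)=\frac17\sum_i\exp\{-\ell(R_i+\mu D(R_i))-f_{q_i}(\mu,x)\}.$$

Put $\Phi_1=\Phi_1^*$. For $\ell\ge2$, split $x$ into halves $x',x''$ of lengths $\ell_1=\lfloor\ell/2\rfloor$ and $\ell_2=\lceil\ell/2\rceil$, and put

$$\Phi_\ell(\mu,x)=\tfrac12\Phi_\ell^*(\mu,x)+\tfrac12\Phi_{\ell_1}(\mu,x')\Phi_{\ell_2}(\mu,x'').$$

This way of mixing resembles context-tree weighting [15]. On $[0,\lambda]$, the function $w_\ell=-\ln\Phi_\ell$ has the following properties.

1. It is concave in $\mu$ with slope in $[0,2\ell]$, because $\Phi_\ell$ is a positive combination of exponentials $e^{-\mu t}$ with $t\in[0,2\ell]$. It is $\lambda$-Lipschitz in $x$.
2. By (5) and the first part of (11), $\mathbb Ew_\ell(\mu,Z_1^\ell)\le2\ell\Lambda(\mu)+C$.
3. By the second part of (11) and induction, $e^{\ell\Lambda(\mu)}\Phi_\ell(\mu,x)=\sum_yq_{\ell,\mu}(y)e^{-\mu\rho(x,y)}$. Here $q_{\ell,\mu}$ is a finitely supported measure of mass at most one that does not depend on $x$.
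4. The value $w_\ell(0,x)$ does not depend on $x$. By properties 2 and 3, it lies in $[0,C]$.

*Step 3: the recursion.* Put $a_\ell=\mathbb E\|w_\ell(\cdot,Z_1^\ell)\|^2-4\ell^2\|\Lambda\|^2$. Let $u_1=w_{\ell_1}(\cdot,Z_1^{\ell_1})$, $u_2=w_{\ell_2}(\cdot,Z_{\ell_1+1}^\ell)$ and $u=u_1+u_2$. Since $w_\ell\le u+\ln2$, property 4 and (10) give

$$\|w_\ell\|^2-\|u\|^2=\langle w_\ell-u,\,w_\ell+u\rangle\le C\ell .$$

By (F2), replacing the second half by an independent copy changes $u_2$ by at most $\lambda T$, and it leaves $u_2(0)$ unchanged. Apply (10) once for this replacement, and twice more with properties 2 and 4. This gives

$$\mathbb E\langle u_1,u_2\rangle\le\langle\mathbb Eu_1,\mathbb Eu_2\rangle+C\ell\le4\ell_1\ell_2\|\Lambda\|^2+C\ell .$$

Thus $a_\ell\le a_{\ell_1}+a_{\ell_2}+C\ell$. Since $a_1\le4\lambda$,

$$a_k\le Ck\ln k.\tag{12}$$

*Step 4: a single codeword distribution.* Let $q$ be a finitely supported probability that dominates $(k+1)^{-1}\sum_{i=0}^kq_{k,i\lambda/k}$, and write $f=f_q(\cdot,X)$. Round $\mu$ up to the next point $i\lambda/k$, and use properties 1 and 3. This gives

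$$f+k\Lambda\le w_k+\ln(k+1)+2\lambda\qquad\text{on }[0,\lambda].\tag{13}$$

As in Step 3, (10) implies $\|f+k\Lambda\|^2\le\|w_k\|^2+Ck\ln k$. By (4) and (10), $\langle\mathbb Ef,k\Lambda\rangle\ge k^2\|\Lambda\|^2$. Expanding the square and using (12), we obtain

$$\mathbb E\|f\|^2\le\|k\Lambda\|^2+Ck\ln k.\tag{14}$$

*Step 5: the norm is an area.* Let $u$ be concave, nondecreasing and Lipschitz on $[0,\lambda]$, with $u(0)=0$. Put

$$u^\circ(r)=\Big[\sup_{0<\mu\le\lambda}\frac{u(\mu)-r}{\mu}\Big]_+ .$$

Compute the area of $\{(r,d)\in[0,\infty)^2:r+\mu d<u(\mu)\text{ for some }\mu\in(0,\lambda]\}$ by sections in each direction:

$$\int_0^\infty u^\circ(r)\,dr=\int_0^\infty\int_0^\lambda(u'(\mu)-t)_+\,d\mu\,dt=\tfrac12\|u\|^2 .$$

By (14), the function $\mathbb Ef^\circ-(k\Lambda)^\circ$ therefore has integral at most $Ck\ln k$. It is nonnegative by (4) and Jensen's inequality. Also $(k\Lambda)^\circ(r)\le kD(r/k)$ for $r>0$, by the definition of $\Lambda$. Hence

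$$\int_0^{k\bar R}\big(\mathbb Ef^\circ(r)-kD(r/k)\big)\,dr\le Ck\ln k.\tag{15}$$

*Step 6: slopes above $\lambda$ are negligible.* Let $-1/\nu$ be a subgradient of $D$ at $\bar R$. Then $0<\nu\le R'/\eta=\lambda/2$ and $\Lambda(\nu)=\bar R+\nu D(\bar R)$. Also $\Lambda(\lambda)/\lambda\le D(\bar R)-\eta/2$. The variable

$$H=\frac{f(\nu)-k\bar R}{\nu}-\frac{f(\lambda)-k\bar R}{\lambda}$$

is a $2$-Lipschitz function of $X$. By (4), (13) and property 2, $\mathbb EH\ge k\eta/2-C\ln k$. Lemma 1 gives $\mathbb P\{H\le0\}\le C/k$.

Suppose that $H>0$ and $r\le k\bar R$. Then $(f(\mu)-r)/\mu$ is larger at $\nu$ than at $\lambda$. Its superlevel sets are intervals, since $f$ is concave. So values $\mu>\lambda$ do not affect its supremum, and $d_q(r,X)=f^\circ(r)$. As $d_q\le k$ always, we conclude that $\mathbb Ed_q(r,X)\le\mathbb Ef^\circ(r)+C$ for $r\le k\bar R$.

Now integrate Lemma 3 over $0\le r\le k\bar R$ and use (15). Removing the shift $C_0\ln k$ from the argument changes the integral by at most $C_0k\ln k$. The substitution $r=kR$ gives $k^2\int_0^{\bar R}\mathcal G_k(R)\,dR\le Ck\ln k$, which is Theorem 1. ∎

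*Proof of Corollary 1.* The first claim of (a) follows from Theorem 1 and Fatou's lemma. For the second, put $W_k=k\mathcal G_k$. By Theorem 1, $\sum_{j\ge1}j^{-2-\epsilon}W_{2^j}$ is integrable on $(0,\bar R)$, so it is finite almost everywhere. By (1), $W_k$ is subadditive in $k$. The binary expansion of $k$ therefore gives

$$W_k\le1+\sum_{1\le j\le\log_2k}W_{2^j}=O((\ln k)^{2+\epsilon})$$

almost everywhere. Countably many values of $\bar R$ and $\epsilon$ suffice.

For (b), let $l=\lfloor k/2\rfloor$. By (1) and (2), for small $h$,

$$\mathcal G_k(R)\le1/k+\mathcal G_l(R+h)+\mathcal G_l(R-h)+Ch^2 .$$

Average over $0<h<(\ln k/k)^{1/3}$, and apply Theorem 1 with an interior rate $\bar R>R$. ∎

### A.4 Proof of Theorem 2

Let $J(v)=\frac{1+v}2\ln(1+v)+\frac{1-v}2\ln(1-v)$. This is the relative entropy of a random sign of mean $v$ with respect to a fair sign. Put $m_0=100$, and for $j\ge1$ put

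$$m_j=\lceil e^{m_{j-1}}\rceil,\qquad L_j=\lceil54\ln m_j\rceil,\qquad\theta_j=m_{j-1}^{-2}.$$

*Step 1: the source.* Independently for each $j\ge1$ and $l\in\mathbb Z$, place a *marker of type $j$* on $[l,l+L_j)$ with probability $1/m_j$. A marker *survives* if it meets no marker of higher type. Let $S_i=j$ if $i$ lies in a surviving marker of type $j$, and let $S_i=0$ if it lies in none.

Let $\Sigma$ be the set of sequences $\omega\in\{0,1,2,\dots\}^{\mathbb Z}$ that have finitely many nonzero entries, and in which every maximal run of a symbol $j\ge1$ has length at least $L_j$. This set is countable. Let $\tau$ be the shift, $(\tau\omega)(l)=\omega(l+1)$.

Given $S$, take independent signs $A_i(j)$ for $j\ge0$, $V_i(\omega)$ for $\omega\in\Sigma$, and $U_i$. All are fair, except that $A_i(S_i)$ has mean $\tanh1$. The source is

$$Z_i=(A_i,V_i,V_{i+1},U_i).$$

To verify mixing, suppose that no marker contains any of $[0,l]$, $[2l,3l]$ and $[3l,4l]$. Then $(S_i)_{i\le0}$ can be computed from the markers starting before $2l$, and $(S_i)_{i\ge4l}$ from the remaining markers. These two families are independent. Hence $\beta(4l)\le C\sum_{j:L_j>l}L_j/m_j\le Ce^{-cl}$.

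*Step 2: the distortion measure.* Let $\chi_{j,i}$ be the indicator that $\sum_lA_l(j)\ge L_j/3$ over some $L_j$ consecutive indices $l$ in $(i-m_j,i]$. For $\omega\in\Sigma$, let $\psi(\omega)$ be the expectation of $\sum_j\theta_j\chi_{j,0}$ when $A$ is generated with $\omega$ in place of $S$. Then $0\le\psi<0.1$. Define $u(\omega)\in(0,1)$ by

$$J(u(\omega))=0.2-\psi(\omega).$$

A reproduction letter is a quadruple $(\omega,\varepsilon,\varepsilon',\xi)\in\Sigma\times\{-1,1\}^3$. Its distortion from $Z_i$ is

$$-A_i(\omega(0))-\varepsilon V_i(\omega)-\varepsilon'V_{i+1}(\tau\omega)-\ln\big(1+u(\omega)\xi U_i\big).$$

This is bounded. We work with it as it stands, since normalizing it to $[0,1]$ only multiplies $\mathcal G_k$ by a constant.

A word $y=(\omega_i,\varepsilon_i,\varepsilon_i',\xi_i)_{i\le k}$ has a *break* at $i\ge2$ if $(\omega_i,\varepsilon_i)\ne(\tau\omega_{i-1},\varepsilon_{i-1}')$. Let $n(y)$ be one plus the number of breaks.

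Let $p(a)=\mathbb E\prod_{i\le k}\big(e^{a_i(S_i)}/\cosh1\big)$ be the density of $A_1^k$ with respect to fair signs. Put

$$F=-\ln p(A_1^k)-k\ln(\cosh1\cosh2),$$

which is a $2$-Lipschitz function of $X$. Consider $\mathbb Ee^{F-\rho(X,y)}$. Averaging over $V_i$, for $2\le i\le k$, gives the factor $\cosh2$ if there is no break at $i$, and at most $\cosh^21$ otherwise. Each of $V_1$ and $V_{k+1}$ gives $\cosh1$. Therefore

$$\mathbb Ee^{F-\rho(X,y)}\le(\cosh^21/\cosh2)^{n(y)}\le e^{-n(y)/3}.\tag{16}$$

The first inequality is an equality when there are no breaks.

Let $P^y$ be the probability whose density with respect to $P$ is proportional to $e^{F-\rho(X,y)}$. Under $P^y$ all the underlying signs are independent. The sign $A_i(\omega_i(0))$ has mean $\tanh1$, and the other $A_i(j)$ are fair. The sign $U_i$ has mean $u(\omega_i)\xi_i$. If $i\ge2$ is not a break, $V_i(\omega_i)$ has mean $\varepsilon_i\tanh2$. With $d_0=-\tanh1-2\tanh2-0.2$, this gives

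$$\mathbb E^y\rho(X,y)=kd_0+\sum_i\psi(\omega_i)+O(n(y)).\tag{17}$$

*Step 3: the rate $R_0$.* Relative entropy with respect to a product measure is superadditive, so $\mathbb EF$ is subadditive in $k$. Put

$$\Lambda_0=\lim_k\frac{\mathbb EF}{k}=\inf_k\frac{\mathbb EF}{k},\qquad\bar\psi=\sum_j\theta_j\mathbb E\chi_{j,0},\qquad D_0=d_0+\bar\psi,\qquad R_0=\Lambda_0-D_0 .$$

Summing (16) over a codebook and applying Jensen's inequality gives $D(R)\ge\Lambda_0-R$.

For an upper bound, let $S^N\in\Sigma$ consist of the surviving markers that meet $[-N,N]$, where $N\ge k$. Let $Y$ be a word without breaks that has $\omega_i=\tau^iS^N$, and whose remaining free signs are independent and fair. Given $Y$, draw $X$ from $P^Y$. Averaging over the free signs shows that $X$ has the law of the source.

For $N$ large enough, (17) gives $\mathbb E\rho(X,Y)=kD_0+O(1)$. The density of $P^Y$ gives

$$I(X;Y)=\mathbb EF-\mathbb E\rho(X,Y)+O(1)=kR_0+o(k).$$

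Also $I(X;Y)\ge\sum_iI(U_i;Y)\ge0.1k$, so $R_0>0$.

Now change the conditional mean of $V_i(\omega_i)$ to $\varepsilon_iv$ for $2\le i\le k$, where $v$ is near $v_0=\tanh2$. The law of $X$ is unchanged. The information increases by $(k-1)(J(v)-J(v_0))$, and the distortion decreases by $2(k-1)(v-v_0)$. Since $J'(v_0)=2$, (F1) and the lower bound above give

$$D(R_0+h)=D_0-h+O(h^2).$$

So $R_0$ is interior and satisfies (2), and $D(R_0)=D_0$.

*Step 4: an exponential bound for every word.* Fix a large $j$. Write $m=m_j$, $L=L_j$ and $M=m_{j-1}$, so that $M\sim\ln m$ and $\theta_j=M^{-2}$. Assume $m^2\le k\le m^3$, and put

$$\phi_h=\sum_{i=m_h}^k\chi_{h,i},\qquad\phi=\sum_{h\le j}\theta_h\phi_h .$$

We claim that for $t=c_1/m$, with $c_1$ a small absolute constant, every word $y$ satisfies

$$\mathbb E\exp\{F+t(\phi+kd_0)-(1+t)\rho(X,y)\}\le\exp\{CM^2t^2k\}.\tag{18}$$

By (16), it is enough to prove

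$$\ln\mathbb E^ye^{t(\phi+kd_0-\rho(X,y))}\le n(y)/3+CM^2t^2k.\tag{19}$$

Write $n=n(y)$. If $(i-m,i]$ contains no break, the terms of $\phi$ with index $i$ have total $P^y$-mean at most $\psi(\omega_i)$. There are at most $mn$ other indices. So (17) gives

$$\mathbb E^y(\phi+kd_0-\rho(X,y))\le Cmn.$$

To bound the fluctuations, split the sum $\phi_j$ into groups of $m$ consecutive terms, the last possibly shorter. Each group sum $\zeta\in[0,m]$ depends on $A$ in a window of length less than $2m$. The even groups are independent under $P^y$, and so are the odd groups. At most $2n$ windows contain a break, and for these we use $\operatorname{Var}^y\zeta\le m^2$.

In a window without breaks, the symbols $\omega_l(0)$ agree with an element of $\Sigma$. Consider $L$ consecutive sites whose symbols all equal $j$, or all differ from $j$. By Hoeffding's inequality, the test $\sum A_l(j)\ge L/3$ misclassifies them with probability at most $e^{-L/18}\le m^{-3}$. Thus, outside an event of probability $2m^{-2}$, each $\chi_{j,i}$ in the group takes a predetermined value, unless $(i-m,i]$ contains the symbol $j$ but not $L$ consecutive copies of it.

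For such an exceptional $i$, all the copies of $j$ in $(i-m,i]$ lie within $L$ of its ends. So $i$ or $i-m$ is within $L+1$ of an endpoint of a maximal $j$-free stretch of length at least $m/2$. At most six such stretches meet the window. There are therefore $O(L)$ exceptional indices, and $\operatorname{Var}^y\zeta\le CL^2$.

The remaining variable, $\sum_{h<j}\theta_h\phi_h-\rho(X,y)$, is a function of the independent triples $(A_i,V_i,U_i)$. Changing one triple changes it by at most $CM$.

Apply Hölder's inequality to this variable, the even groups and the odd groups. For the first, use the bounded differences inequality. For the groups, use $e^x\le1+x+x^2$ for $|x|\le1$. The left side of (19) is then at most

$$Ctmn+Ct^2\big(m^2n+kL^2/m+kM^2\big).$$

For small $c_1$ this proves (19), and hence (18).

*Step 5: under the source, $\phi_j$ fluctuates widely.* We show that

$$\mathbb E|\phi_j-\mathbb E\phi_j|\ge c\sqrt{mk}.\tag{20}$$

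Generate each $A_l(j)$ from $\mathbf 1\{S_l=j\}$ and an independent uniform variable. A marker of type above $j$ meets $[-L,k+L]$ with probability at most $1/k$. So we may treat all markers of type $j$ as surviving, which changes $\phi_j$ by at most $1$ in $L^1$.

Let $N=\lfloor k/(10m)\rfloor-1$. For $1\le r\le N$, resample the markers of type $j$ that start in $[10rm,10rm+m)$. The $r$th resampling affects only

$$\zeta_r=\sum_{10rm\le i<10rm+3m}\chi_{j,i},$$

and changes it to a value $\zeta_r'$. Given all the variables that are not resampled, the differences $\zeta_r-\zeta_r'$ are independent and symmetric.

With probability at least $c$, no original marker of type $j$ starts in $(10rm-2m,10rm+3m)$, while the $r$th resampling produces one. The test errors of Step 4 have total probability $O(m^{-2})$ here. In their absence, $\zeta_r=0$ and $\zeta_r'\ge m-L$. Hence $\mathbb E|\zeta_r-\zeta_r'|\ge cm$. By the Khintchine and Cauchy–Schwarz inequalities,

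$$2\,\mathbb E|\phi_j-\mathbb E\phi_j|\ge\mathbb E\Big|\sum_r(\zeta_r-\zeta_r')\Big|\ge\frac c{\sqrt N}\sum_r\mathbb E|\zeta_r-\zeta_r'|\ge cm\sqrt N .$$

This proves (20).

*Step 6: the converse.* Take any codebook of rate $R_0$, and let $\rho^*$ be the distortion from $X$ to its nearest word. With $C$ as in (18), put

$$G_0=F-kR_0,\qquad G_1=\frac{G_0+t(\phi+kd_0)-CM^2t^2k}{1+t}.$$

Summing (16) and (18) over the codebook gives $\mathbb Ee^{G_0-\rho^*}\le1$ and $\mathbb Ee^{(1+t)(G_1-\rho^*)}\le1$. So $\mathbb E(G_i-\rho^*)_+\le1$ for $i=0,1$. With $\Xi=\phi+kd_0-G_0$, it follows that

$$\mathbb E\rho^*\ge\mathbb E\max(G_0,G_1)-2=\mathbb EG_0+\frac t{1+t}\,\mathbb E(\Xi-CM^2tk)_+-2 .$$

Write $\mathbb EG_0=kD_0+a$, where $a=\mathbb EF-k\Lambda_0\ge0$. Since $k\sum_{h>j}\theta_h\le2m$, we have $\mathbb E\Xi\ge-3m-a$. The function $\Xi-\theta_j\phi_j$ is $CM$-Lipschitz in $X$. Hence (20) and Lemma 1 give, for large $j$,

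$$\mathbb E(\Xi-\mathbb E\Xi)_+=\tfrac12\mathbb E|\Xi-\mathbb E\Xi|\ge cM^{-2}\sqrt{mk}.$$

The total contribution of $a$ to the lower bound on $\mathbb E\rho^*$ is nonnegative, so

$$k\,\mathcal G_k(R_0)\ge\frac t{1+t}\Big(cM^{-2}\sqrt{mk}-3m-CM^2\frac km\Big)-2 .$$

Take $k=\lfloor c_2m^3/M^8\rfloor$, with $c_2$ a small constant. The bracket is then at least $cm^2/M^6$. Therefore

$$k\,\mathcal G_k(R_0)\ge cm/M^6\ge ck^{1/3}(\ln k)^{-10/3}.$$

Letting $j\to\infty$ proves Theorem 2. ∎

### A.5 Proof of Theorem 3

**Lemma 4** *Let $G$ be a bounded random function on a compact interval, with continuous concave paths. Suppose that $\operatorname{Var}G(s)\le\sigma^2$ for all $s$, where $\sigma>0$. Then $\mathbb E\max G\le\max\mathbb EG+C\sigma$, with $C$ absolute.*

*Proof.* Let $s_0$ maximize $\mathbb EG$. We bound $\mathbb E\max_{s\ge s_0}(G(s)-G(s_0))$; the other side is symmetric. We may assume that $s_0$ is not the right endpoint.

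Let $h>0$ be the largest number for which $s_0+h$ lies in the interval and $\mathbb EG(s_0+h)\ge\mathbb EG(s_0)-\sigma$. Put $t_n=s_0+2^nh$ for $n\ge-1$. Within the interval, concavity gives

$$G(s)\le G(t_{-1})+|G(t_{-1})-G(t_0)|\qquad(s_0\le s\le t_{-1}),$$

$$G(s)\le G(s_0)+2\,(G(t_n)-G(s_0))_+\qquad(t_n\le s\le t_{n+1}).$$

The differences among $G(s_0)$, $G(t_{-1})$ and $G(t_0)$ have mean absolute value at most $3\sigma$.

If $n\ge1$ and $t_n$ lies in the interval, then $G(t_n)-G(s_0)$ has mean at most $-2^n\sigma$ and variance at most $4\sigma^2$. The inequality $(x-a)_+\le x^2/(4a)$ bounds the mean of its positive part by $2^{-n}\sigma$. Sum over $n$. ∎

Theorem 3 is trivial when $kR\le C_0\ln k$. Otherwise put $r=kR-C_0\ln k$, and take $q$ from Lemma 2 at rate $r/k$. For $s\ge0$ define

$$G(s)=\min_W\Big\{\sum_yW(y)\rho(X,y)+s\,(\mathrm{KL}(W\|q)-r)\Big\}.$$

This function is continuous and concave in $s$, and $1$-Lipschitz in $X$. By (3), it equals $s(f_q(1/s,X)-r)$ for $s>0$. Since $G(0)\ge0$ and $G(s)\le k-sr$, we have $d_q(r,X)=\max_{0\le s\le k/r}G(s)$.

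By (5), $\mathbb EG(s)\le kD(r/k)+\gamma$. Lemmas 1, 3 and 4 now give

$$kD_k(R)\le kD(r/k)+C\sqrt k .$$

Finally, convexity gives $D(r/k)\le D(R)+C_0\ln k/(kR)$. ∎

### A.6 Proofs of Proposition 1 and Corollary 2

*Proof of Proposition 1.* (a) Choose $v\in(0,1)$ with $J(v)=R$, and put $\mu=\operatorname{artanh}(v)/(2v)$. The symmetric test channel with $Y=\pm v$ and $\mathbb E[Z_1\mid Y]=Y$ shows that $D(R)\le1-v^2$.

The function $z(y)=\mathbb Ee^{-\mu(Z_1-y)^2}=e^{-\mu(1+y^2)}\cosh(2\mu y)$ is maximal exactly at $\pm v$, where it equals $e^{-R-\mu(1-v^2)}$. We claim that for every word $y$ and every $d$,

$$P\{\|X-y\|^2\le d\}\le Ck^{-1/2}z(v)^ke^{\mu d},$$

where the norm is Euclidean. Suppose first that at least half of the $|y_i|$ exceed $v/2$. Tilt $P$ by $e^{-\mu\|X-y\|^2}$. By the Berry–Esseen theorem, $\|X-y\|^2$ then lies in any unit interval with probability at most $Ck^{-1/2}$, and summing a geometric series proves the claim. In the other case $\prod_iz(y_i)\le z(v)^ke^{-ck}$, and Markov's inequality suffices.

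A union bound over the codebook, followed by integration in $d$, gives $kD_k(R)\ge k(1-v^2)+(\ln k)/(2\mu)-C$.

(b) Here $D(R)=0$. By the central limit theorem, the set $E=\{x:P(x)\le e^{-kR-\sqrt k}\}$ has probability at least $c$. Put $l=\lfloor\sqrt k/(2\ln(k+1))\rfloor$. At most $e^{kR}(k+1)^l\le e^{kR+\sqrt k/2}$ blocks lie within Hamming distance $l$ of the sign pattern of a codeword. Those that lie in $E$ have total probability at most $e^{-\sqrt k/2}$. Every other block of $E$ incurs squared error at least $l$. ∎

*Proof of Corollary 2.* We use the blocking method of [19]. Codewords may be taken in $[-B,B]^{k_n}$. Rounding their coordinates to a grid of mesh $1/n$ changes the per-letter distortion by $O(1/n)$. It leaves $\exp\{O(n^{1-\delta}\ln^2n)\}$ codebooks.

Divide the training blocks into classes according to their index modulo $\lceil\ln n\rceil$. Each class has at least $cn/\ln^2n$ blocks, separated by at least $c\ln^2n$ symbols. Its law is therefore within $n\tilde\beta e^{-c\ln^2n}$ of a product law in total variation.

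Consider the event that, for some class and some grid codebook, the empirical and true per-letter distortions differ by more than $n^{-\delta/3}$. By Hoeffding's inequality, its probability is at most

$$\lceil\ln n\rceil\Big(n\tilde\beta e^{-c\ln^2n}+2\exp\big\{Cn^{1-\delta}\ln^2n-cn^{1-2\delta/3}/\ln^2n\big\}\Big).$$

This is summable in $n$. The Borel–Cantelli lemma and the empirical optimality of $Q_n^*$ give $k_n^{-1}\Delta(Q_n^*)-D_{k_n}(R)=O(n^{-\delta/3})$ almost surely. Theorem 3 and Corollary 1(a) complete the proof. ∎
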